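# The Minimal Penalty for Learning Generic Bayesian Networks from a Finite Menu of Adaptively Chosen Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network structure is selected by minimizing the empirical entropy plus $d_n/2$ times the model dimension. We find the threshold on $d_n$ for strong consistency when each example comes from one of finitely many experiments, chosen in the light of the earlier examples. The candidates may be any finite family of semialgebraic models for positive discrete or nondegenerate Gaussian data. This allows unknown orderings, hidden nodes, interventions and unrecorded values. We assume that the true parameter is generic in its model and that every experiment is used much more than $\log\log n$ times. The worst-case almost sure growth of the log likelihood ratio of an overfitted model is then exactly $\kappa\log\log n$. The integer $\kappa$ is a tropical dimension, and it never exceeds the number of extra dimensions, even at a singularity. A single policy, which knows neither the models nor the parameter, attains this growth. Hence $d_n=c\log\log n$ is strongly consistent for every $c>2$, and we obtain the exact constant for each family. Without genericity, no constant serves all semialgebraic families.

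## 1 Introduction

We consider the selection of a Bayesian network (BN) structure from $n$ examples that need not be identically distributed. Before each example, the learner looks at the data so far and picks an experiment from a finite set $\mathcal E$. An experiment may fix the values of some nodes (Cooper and Yoo, 1999; Tong and Koller, 2001), and it may record only some of the others.

The outcome of experiment $e$ has either a strictly positive distribution on a finite set or a nondegenerate Gaussian distribution. We identify this distribution with the mean $p_e$ of its sufficient statistic: all but one of the cell probabilities, or the first and second moments. Thus $p=(p_e)_{e\in\mathcal E}$ ranges over an open subset $\Omega$ of a Euclidean space. For $A\subseteq\mathcal E$ we write $p_A=(p_e)_{e\in A}$.

A *model* is a nonempty semialgebraic set $M$ that is closed in $\Omega$, and $k(M)$ is its dimension. A discrete or linear Gaussian BN gives $p$ as a polynomial function of its parameters, so the closure of its range is a model. If some nodes are hidden, $k(M)$ is the effective dimension (Geiger, Heckerman and Meek, 1996).

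Let $p_*$ be the true parameter. A *policy* picks each experiment from the past data, possibly at random. Given the past and the choice $e$, the next outcome has distribution $p_{*e}$. Let $N_e$ be the number of uses of $e$ up to time $n$, and let $\hat p_e$ be the sample mean of its sufficient statistic. We select a model minimizing

$$L_n(M):=H_n(M)+\frac{k(M)}2d_n,\qquad H_n(M):=\inf_{p\in M}\sum_{e\in\mathcal E}N_eD(\hat p_e\|p_e), \tag{1}$$

where $D$ is the Kullback divergence and $d_n\ge0$. Up to a term common to all models, $H_n(M)$ is the empirical entropy, that is, minus the maximized log likelihood.

Put $\ell_n:=\log\log n$. We call a policy *exploring* if $\min_eN_e/\ell_n\to\infty$ almost surely. The proportions $N_e/n$ may oscillate or tend to zero.

Fix a countable real closed field $\mathbb K\subset\mathbb R$ over which the models are defined. For BNs, the real algebraic numbers will do. A *$\mathbb K$-set* is a semialgebraic set defined over $\mathbb K$. On the true model $M_*\ni p_*$ we impose

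**Assumption 1** The point $p_*$ lies in no $\mathbb K$-set of dimension less than $k(M_*)$.

For a BN this holds for Lebesgue almost all parameter values. Indeed, if the parameters are algebraically independent over $\mathbb K$, then every polynomial over $\mathbb K$ that vanishes at $p_*$ vanishes on $M_*$. The exceptional set does not depend on the policy.

A model is *correct* if it contains $p_*$ and has dimension $k(M_*)$. Such a model coincides with $M_*$ near $p_*$ (Lemma 1). The sequence $\{d_n\}$ is *strongly consistent* if, almost surely, all minimizers of (1) are correct for all large $n$.

Hannan and Quinn (1979) found the threshold $d_n=2\ell_n$ for autoregressions. Suzuki (2005) carried it over to completely observed discrete BNs with a known ordering and i.i.d. examples. His argument passes through the formula

$$\limsup_{n\to\infty}\frac{H_n(M_*)-H_n(M)}{\ell_n}=k(M)-k(M_*) \tag{2}$$

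for $M\supset M_*$ (his equation (9)), which he obtains by adding the upper limits of independent coordinates. For i.i.d. examples, (2) fails when its right side exceeds one. The coordinates do not peak together, and the multivariate law of the iterated logarithm gives the value one (Finkelstein, 1971). His penalty remains sufficient, and it remains necessary for binary nodes.

A learner who chooses the experiments, however, can make the peaks coincide by leaving each experiment at a peak. This is a multiple form of optional stopping (Robbins, 1952). It raises two questions: what replaces (2) under adaptive experiments, and can adaptivity or hidden nodes defeat the penalty $2\ell_n$?

For i.i.d. data, penalties of order $\ell_n$ are known to suffice for regular models (Nishii, 1988) and for location mixtures (Gassiat and van Handel, 2013). Nguyen and Hirose (2026) treat factor analysis with $d_n/\ell_n\to\infty$. Drton (2009) gives the limit distributions of likelihood ratios for semialgebraic models. Hauser and Bühlmann (2015) prove consistency of $d_n=\log n$ for Gaussian BNs with randomly drawn, non-adaptive interventions.

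For adaptive sampling, the closest work is by Kaufmann and Koolen (2021). In their time-uniform bounds, each one-parameter experiment costs a constant multiple of $\ell_n$, and for special hypotheses the number of experiments is replaced by a smaller rank. Lattimore and Szepesvári (2017) obtain a term of order $\ell_n$ times the dimension in linear models. These are finite-sample upper bounds. They give neither the exact constant nor a bound by $k(M)-k(M_*)$ for curved or singular models. Finiteness of $\mathcal E$ matters here: with a continuum of designs, the log likelihood ratio can grow like $\log n$ (Lai and Wei, 1982).

We answer both questions for exploring policies under Assumption 1. The largest possible value of the left side of (2) is an integer $\kappa(M)\le k(M)-k(M_*)$ (Section 2, proved in Section 4). This gives the exact threshold for every finite family of models, and it is at most $2\ell_n$ (Section 3). In Section 5 we compute $\kappa$ for particular networks. For binary nodes in Suzuki's setting, (2) turns out to be exactly the worst case over exploring policies.

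## 2 Errors under adaptive experiments

Without changing the law of the data, we may generate in advance an i.i.d. sequence for each experiment, independently for different experiments, and let the policy read these sequences in order. Let $\hat p_e(N)$ be the mean of the first $N$ terms.

We write $|\cdot|$ for the Euclidean norm. Put $\|x\|_e^2:=x^\top\Sigma_e^{-1}x$, where $\Sigma_e$ is the covariance of the sufficient statistic under $p_{*e}$. We use three standard facts:

$$D(p_e\|q_e)=(\tfrac12+o(1))\|p_e-q_e\|_e^2\quad\text{as }p_e,q_e\to p_{*e}; \tag{3}$$

$$p_e\to p_{*e}\ \text{ and }\ D(p_e\|q_e)\to0\quad\text{imply}\quad q_e\to p_{*e}; \tag{4}$$

$$Q_e(N):=\tfrac N2\|\hat p_e(N)-p_{*e}\|_e^2\le C\log\log N\quad\text{for all large }N,\text{ almost surely}. \tag{5}$$

Here $C$ is nonrandom. Suppose that the policy is exploring, $p_*\in M$, and $U$ is a neighborhood of $p_*$. Then (3)–(5) show that almost surely

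$$H_n(M)=O(\ell_n),\qquad H_n(M)=H_n(M\cap U)\ \text{ for large }n. \tag{6}$$

### 2.1 Models with extra links

Let $p_*\in M$. Fix a sufficiently small ball $U$ about $p_*$, and put

$$\delta_A(p):=\inf\{|p_A-q_A|:q\in M_*\cap U\}.$$

This is the distance from $p$ to the true model, as seen by the experiments in $A$. Let $\Delta_r:=\{a\in\mathbb R^r:a_1>\dots>a_r>0\}$.

A chain $A_1\subset\dots\subset A_r\subseteq\mathcal E$ is *free* for $M$ if there are $\gamma,t_0>0$ and a nonempty open set $O\subseteq\Delta_r$ with the following property. For all $a\in O$ and $0<t<t_0$, some $p\in M$ satisfies

$$|p-p_*|<t^\gamma,\qquad \delta_{A_h}(p)=t^{a_h}\quad(h=1,\dots,r). \tag{7}$$

Let $\kappa(M)$ be the greatest length of a free chain, or $0$ if there is none. It counts the orders of magnitude that can be prescribed independently when $p$ leaves $M_*$ within $M$. It is a local version of the dimension of a logarithmic limit set, or tropical variety (Bergman, 1971; Alessandrini, 2013). By Lemmas 1 and 3, it does not depend on $U$.

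**Theorem 1** *Under Assumption 1, let $M$ be a model containing $p_*$.*

1. *We have $\kappa(M)\le\min\{k(M)-k(M_*),\,|\mathcal E|\}$.*
2. *Under every exploring policy, almost surely*
$$\limsup_{n\to\infty}\frac{H_n(M_*)-H_n(M)}{\log\log n}\le\kappa(M). \tag{8}$$
3. *There is a deterministic exploring policy under which equality holds in (8) almost surely. It depends only on the experiments and on $\mathbb K$, and not on $M_*$, $M$ or $p_*$.*

No smoothness or identifiability of $M$ is assumed. The point $p_*$ is generic in $M_*$ only, and with hidden nodes it is often a singular point of $M$.

### 2.2 Models with missing links

**Theorem 2** *If $p_*\notin M$ and the policy is exploring, then almost surely*

$$\liminf_{n\to\infty}\frac{H_n(M)-H_n(M_*)}{\min_eN_e}>0.$$

Proof of Theorem 2: Since $M$ is closed and $\hat p\to p_*$, (4) shows that $\inf_{p\in M}\max_eD(\hat p_e\|p_e)$ eventually stays away from zero. By (6), $H_n(M_*)=o(\min_eN_e)$. ∎

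## 3 Strong consistency of the criterion

Let $\mathcal M$ be a finite family of models containing $M_*$. Define

$$c_*:=\max\left\{\frac{2\kappa(M)}{k(M)-k(M_*)}:\ M\in\mathcal M,\ p_*\in M,\ k(M)>k(M_*)\right\},$$

with $c_*=0$ if there is no such $M$.

**Theorem 3** *Under Assumption 1, $c_*\le2$, and the following hold.*

1. *If $\liminf d_n/\ell_n>c_*$, then $\{d_n\}$ is strongly consistent under every policy for which $d_n=o(\min_eN_e)$ almost surely.*
2. *If $\limsup d_n/\ell_n<c_*$, then under the exploring policy of Theorem 1, an incorrect model is almost surely selected infinitely often.*

*In particular, for $c>2$, the penalty $d_n=c\log\log n$ is strongly consistent under every exploring policy.*

Proof of Theorem 3: Part 1 of Theorem 1 gives $c_*\le2$.

In part 1 the policy is exploring. If $p_*\notin M$, Theorem 2 gives $L_n(M)>L_n(M_*)$ for large $n$. If $p_*\in M$ and $M$ is incorrect, then $k(M)>k(M_*)$ by Assumption 1, and (8) gives

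$$\liminf\frac{L_n(M)-L_n(M_*)}{\ell_n}\ge-\kappa(M)+\frac{k(M)-k(M_*)}2\liminf\frac{d_n}{\ell_n}>0.$$

In part 2, let $M$ attain $c_*$. Equality in (8) gives $L_n(M)<L_n(M_*)$ infinitely often. Every correct model coincides with $M_*$ near $p_*$, so by (6) it has the score $L_n(M_*)$ for large $n$. ∎

## 4 The law of the iterated logarithm

We now prove Theorem 1. The idea is that an experiment contributes to the likelihood ratio only if its count matches the size of the fitted departure from $M_*$. This confines the logarithms of the contributing counts to a set of dimension $\kappa$. A policy therefore has about $(\log n)^\kappa$ scales to choose from.

We use these facts of real algebraic geometry (Bochnak, Coste and Roy, 1998; van den Dries, 1998).

- Sets defined from $\mathbb K$-sets by first-order formulas are $\mathbb K$-sets, and choices can be made semialgebraically.
- The least dimension of a $\mathbb K$-set containing $x$ is the transcendence degree of $\mathbb K(x)$ over $\mathbb K$.
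- For a nonempty semialgebraic set $S$, $\dim(\overline S\setminus S)<\dim S$.
- A semialgebraic map does not raise dimension, and it is continuous off a set of smaller dimension. If its fibers over a set of dimension $k$ have dimension at least $r$, its domain has dimension at least $k+r$.
- As $t\downarrow0$, a semialgebraic function of $t$ is eventually zero or asymptotic to $ct^a$, with $c\ne0$ and $a\in\mathbb Q$.

### 4.1 Geometry near a generic point

Let $G_1,\dots,G_m$ be an ordered partition of $\mathcal E$, and put $A_h=G_1\cup\dots\cup G_h$.

**Lemma 1** *There is a subvector $u$ of $p$, of length $k(M_*)$, whose value $u_*$ at $p_*$ has algebraically independent coordinates over $\mathbb K$. For each other coordinate $p_i$, there is an analytic function $\phi_i$ near $u_*$ whose graph is a $\mathbb K$-set. They can be chosen so that, if $w_h(p)$ collects the differences $p_i-\phi_i(u)$ belonging to $G_h$, the following hold near $p_*$.*

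*(a) The vector $w_h$ depends only on $p_{A_h}$.*

*(b) $M_*=\{w=0\}$. Every model containing $p_*$ contains this set, and every correct model equals it.*

*(c) $\delta_{A_h}\asymp|w_1|+\dots+|w_h|$.*

Proof: List the coordinates group by group. Put a coordinate into $u$ if its value at $p_*$ is transcendental over the field generated by $\mathbb K$ and the earlier values. By Assumption 1, this selects $k(M_*)$ coordinates.

Every other value $p_{*i}$ is algebraic over the field generated by $\mathbb K$ and the earlier coordinates of $u_*$. It is a simple root of its minimal polynomial. The implicit function theorem gives $\phi_i$ on a rational box, as a function of these earlier coordinates only. This proves (a).

If a $\mathbb K$-set $S$ of dimension at most $k(M_*)$ omits $p_*$, then so does its closure, because $\overline S\setminus S$ has smaller dimension. Let $\Gamma=\{w=0\}$. Apply this remark to $\Gamma\setminus M$ when $p_*\in M$, and also to $M\setminus\Gamma$ when $M$ is correct. This proves (b).

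The map $(w_1,\dots,w_h)$ is a Lipschitz function of $p_{A_h}$ that vanishes on $M_*\cap U$, so it is $O(\delta_{A_h})$. For the reverse bound, compare $p$ with the point of $M_*$ that has the same $u$. ∎

The next lemma lets us move a point of $M$ parallel to $M_*$ with a small *relative* change in every coordinate of $w$. It takes the place of smoothness of $M$. We apply it to the image $Z$ of $M$ in the coordinates $(u,w)$.

**Lemma 2** *Let $Z\subseteq\mathbb R^k\times\mathbb R^d$ be a $\mathbb K$-set, and let $u_*\in\mathbb R^k$ have algebraically independent coordinates over $\mathbb K$. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $(u,w)\in Z$ and $u,u'$ are within $\eta$ of $u_*$, then some $(u',w')\in Z$ satisfies $|w_i'-w_i|\le\varepsilon|w_i|$ for all $i$.*

Proof: We use a weak form of Puiseux expansion with parameters. Assume that $k\ge1$ and that $\varepsilon<1$ is rational. The points $s$ at which the assertion fails, with $s$ in place of $u_*$, form a $\mathbb K$-set. If this set contains $u_*$, it contains an open ball $B$.

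For $s\in B$ and $0<t<1$, choose semialgebraically a counterexample $u(s,t),u'(s,t),w(s,t)$ for $\eta=t$.

For $s$ outside a set of dimension less than $k$, the map $u$ is discontinuous at $(s,t)$ for only finitely many $t$. For each such $s$ there are therefore rationals $c_i,a_i$ and $t_0>0$ such that, for all $t<t_0$,

$$u\text{ is continuous at }(s,t),\qquad |w_i(s,t)-c_it^{a_i}|\le\tfrac\varepsilon4|c_i|t^{a_i}\ \text{ for all }i. \tag{9}$$

Here $c_i=0$ is allowed. Each choice of the rationals defines a semialgebraic set of points $s$. By Baire's theorem, one choice works on a whole ball, with center $s_0$ say.

For small $t$, the continuous map $s\mapsto u'(s_0,t)+s-u(s,t)$ sends the closed ball of radius $2t$ about $s_0$ into itself. Brouwer's theorem gives $s_1$ with $u(s_1,t)=u'(s_0,t)$. Hence $(u'(s_0,t),w(s_1,t))\in Z$. By (9),

$$|w_i(s_1,t)-w_i(s_0,t)|\le\tfrac\varepsilon2|c_i|t^{a_i}\le\varepsilon|w_i(s_0,t)|.$$

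This contradicts the choice made at $(s_0,t)$. ∎

The third lemma is a form of the dominant monomial argument of tropical geometry. Logarithms of vectors are taken coordinatewise.

**Lemma 3** *Let $S_\eta\subseteq\mathbb R^r$, $\eta>0$, be a semialgebraic family increasing in $\eta$. The following are equivalent.*

*(a) There are $\gamma,t_0>0$ and a nonempty open $O\subseteq\Delta_r$ such that $(t^{a_1},\dots,t^{a_r})\in S_{t^\gamma}$ for all $a\in O$ and $t<t_0$.*

*(b) For every $a$ in some nonempty open subset of $\Delta_r$ and every $\eta$, the set $S_\eta$ contains points $s(t)$ with $s_h(t)\asymp t^{a_h}$ as $t\downarrow0$.*

*(c) For all $\eta,C>0$ and every finite set $\mathcal F$ of nonzero linear forms, some $s\in S_\eta$ has $-\log s\in\Delta_r$ and $|\lambda(\log s)|>C$ for all $\lambda\in\mathcal F$.*

Proof: Clearly (a) implies (b). To deduce (c) from (b), take $a$ outside the kernels of the forms.

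Assume (c). Whether $s\in S_\eta$ is decided by the signs of finitely many nonzero polynomials in $(s,\eta)$. For two distinct monomials of one polynomial, the logarithm of their ratio is $\lambda(\log s)+\lambda_0\log\eta$, where $(\lambda,\lambda_0)$ is a nonzero integer form. There is $C$ such that, whenever all these expressions exceed $C$ in absolute value, each polynomial has one term that outweighs all its other terms together. Membership then depends only on the signs of the expressions.

Fix $\eta<\exp(-C)$. By (c), choose $s\in S_\eta$ such that $b=-\log s\in\Delta_r$ and $|\lambda(b)|>C+|\lambda_0\log\eta|$ whenever $\lambda\ne0$. For $a$ in a small closed ball about $b$ and small $\gamma>0$, every form has the same strict sign at $(-a,-\gamma)$ as at $(\log s,\log\eta)$. Multiplying $(-a,-\gamma)$ by a large $\log(1/t)$ gives (a). ∎

We call such a family *thick*. By (c), if a finite union of families is thick, then one of them is. A chain is free exactly when the family

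$$\{(\delta_{A_h}(p))_{h\le r}:p\in M,\ |p-p_*|<\eta\}$$

is thick.

Proof of Theorem 1, part 1: Take a free chain of length $r$. It increases strictly from a nonempty set, so $r\le|\mathcal E|$. Apply Lemma 1 with $G_h=A_h\setminus A_{h-1}$ for $h\le r$, where $A_0=\emptyset$. Put any remaining experiments in $G_{r+1}$. By Lemma 1(c), the points in (7) satisfy

$$|w_h(p)|\asymp t^{a_h}\qquad(h\le r). \tag{10}$$

Lemma 2 moves these points into the fiber $M\cap\{u=u_*\}$, preserving (10) and their convergence to $p_*$. By Lemma 3, the image of this fiber under $(|w_1|,\dots,|w_r|)$ has interior points. So the fiber has dimension at least $r$.

The values of $u$ whose fibers have dimension at least $r$ form a $\mathbb K$-set containing $u_*$. This set therefore has dimension $k(M_*)$, and $k(M)\ge k(M_*)+r$. ∎

When $M_*$ is a point, this is essentially the dimension bound of Alessandrini (2013).

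### 4.2 The upper bound

Consider a sequence of samples, together with numbers $\ell\to\infty$ and $n_1,\dots,n_m$, such that

$$N_e/n_h\to c_e\in(0,\infty)\quad(e\in G_h),\qquad n_h/n_{h+1}\to\infty,\qquad n_m/\ell\to\infty. \tag{11}$$

Define

$$t_h=\sqrt{2\ell/n_h},\qquad y_h(p)=(p-p_*)_{G_h}/t_h,\qquad z_h=y_h(\hat p),\qquad F(p)=\sum_eN_eD(\hat p_e\|p_e).$$

On the coordinates of $G_h$, use the norm $\|x\|^2=\sum_{e\in G_h}c_e\|x_e\|_e^2$. Let $\Lambda_h$ be the derivative of $w_h$ with respect to $p_{G_h}$ at $p_*$. It acts as the identity on vectors whose $u$-coordinates vanish, so it is onto. Let $\nu_h(w)=\min\{\|x\|:\Lambda_hx=w\}$ be the quotient norm.

**Lemma 4** *Assume (11), and assume that the $z_h$ are bounded.*

*(a) A sequence of points has $F(p)=O(\ell)$ if and only if all $y_h(p)$ are bounded. In that case*

$$F(p)/\ell=\sum_h\|z_h-y_h(p)\|^2+o(1),\qquad w_h(p)/t_h=\Lambda_hy_h(p)+o(1).$$

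*(b) $H_n(M_*)/\ell=\sum_h\nu_h(\Lambda_hz_h)^2+o(1)$.*

Proof: The assertions about $F$ follow from (3) and (4). The expansion of $w_h$ follows from Lemma 1(a): the earlier groups contribute $O(t_{h-1})=o(t_h)$, and the second-order terms contribute $O(t_h^2)$.

A point of $M_*$ that minimizes $F$ to within one has bounded $y_h$ and $\Lambda_hy_h\to0$. This gives "$\ge$" in (b).

Conversely, let $x_h$ be the orthogonal projection of $z_h$ on $\ker\Lambda_h$. Take the point $p\in M_*$ for which each $y_h(p)$ has the same $u$-coordinates as $x_h$. By Lemma 1(a), all $y_h(p)$ are bounded. Then $\Lambda_h(y_h(p)-x_h)\to0$, and hence $y_h(p)-x_h\to0$. This gives "$\le$". ∎

**Lemma 5** *Let $E\subseteq\mathcal E$, and let $W\subseteq\mathbb R^E$ be a subspace of dimension $r$. Almost surely,*

$$\limsup_{n\to\infty}\frac1{\ell_n}\max\sum_{e\in E}Q_e(N_e)\le r,$$

*where the maximum is over all $1\le N_e\le n$ such that $(\log N_e)_{e\in E}$ is within distance $\ell_n$ of $W$.*

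Proof: Let $X_{e,i}=\max\{Q_e(N):2^i\le N<2^{i+1}\}$. We first show that for every $\theta\in(0,1)$ there are $c,C>0$ with

$$P(X_{e,i}>x)\le C\exp(-\theta x)\qquad(0\le x\le c2^i). \tag{12}$$

Write $Q_e(N)=|S_N|^2/(2N)$, where $S_N$ is a sum of centered i.i.d. vectors with identity covariance. Define $\beta$ by $(1-\beta)^4=\theta$. Take finitely many unit vectors $v$ with $\max_v\langle v,y\rangle\ge(1-\beta)|y|$ for all $y$. Cover $[2^i,2^{i+1})$ by a bounded number of intervals $[(1-\beta)N',N']$ with $N'\ge2^i$.

If $Q_e(N)>x$ for some $N$ in such an interval, then some $\langle v,S_N\rangle$ exceeds $b=\sqrt{2(1-\beta)^3N'x}$. Put $s=b/N'\le\sqrt{2c}$. For small $c$ we have $E\exp(s\langle v,S_1\rangle)\le\exp((1+\beta)s^2/2)$. Doob's inequality then bounds the probability, for each $v$ and each interval, by

$$\exp\bigl(-sb+(1+\beta)N's^2/2\bigr)=\exp(-\theta x).$$

This proves (12).

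It follows that $X'_{e,i}=\min\{X_{e,i},c2^i\}$ satisfies $\sup_{e,i}E\exp(\theta^2X'_{e,i})<\infty$. By (5), almost surely $X'_{e,i}=X_{e,i}$ for large $i$. So it suffices to bound sums of the $X'_{e,i}$.

For $j-1<\ell_n\le j$, the admissible vectors $(i_e)=(\lfloor\log_2N_e\rfloor)$ have size $O(\exp j)$ and lie within $O(j)$ of $W$. There are $O(j^{|E|}\exp(rj))$ of them. By independence of the experiments, each satisfies

$$P\Bigl(\sum_{e\in E}X'_{e,i_e}>(r+\varepsilon)j\Bigr)=O\bigl(\exp(-\theta^2(r+\varepsilon)j)\bigr).$$

Choose $\theta$ with $\theta^2(r+\varepsilon)>r$. Apply the Borel–Cantelli lemma and let $\varepsilon\downarrow0$. ∎

Proof of Theorem 1, part 2: Write $\kappa=\kappa(M)$. No chain of length $\kappa+1$ is free. By Lemma 3, there are $\eta$, $C$ and a finite set $\mathcal F$ of nonzero forms on $\mathbb R^{\kappa+1}$ such that

$$\min_{\lambda\in\mathcal F}|\lambda(\log s)|\le C. \tag{13}$$

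This holds whenever $s=(\delta_{A_h}(p))_h$ for such a chain, $-\log s\in\Delta_{\kappa+1}$, $p\in M$ and $|p-p_*|<\eta$.

The subspaces used below come from a finite list determined by $\mathcal F$ and $\mathcal E$. Fix a sample path on which the policy explores, (5) holds, and Lemma 5 holds for the whole list.

Take a subsequence realizing the upper limit in (8), along which all ratios $N_e/N_{e'}$ converge in $[0,\infty]$. Grouping the experiments with comparable counts gives (11) with $\ell=\ell_n$. The $z_h$ are bounded by (5).

Choose $p\in M$ with $F(p)\le H_n(M)+1$. By (6) and Lemma 4, we may pass to a further subsequence on which $z_h\to\bar z_h$ and $y_h(p)\to\bar y_h$. Let $J=\{h:\Lambda_h\bar y_h\ne0\}$. For $h\notin J$ we have $\nu_h(\Lambda_h\bar z_h)\le\|\bar z_h-\bar y_h\|$. Therefore

$$\lim\frac{H_n(M_*)-H_n(M)}{\ell_n}=\sum_h\bigl\{\nu_h(\Lambda_h\bar z_h)^2-\|\bar z_h-\bar y_h\|^2\bigr\}\le\sum_{h\in J}\|\bar z_h\|^2. \tag{14}$$

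For $h\in J$, Lemmas 1(c) and 4(a) give $s_h:=\delta_{A_h}(p)\asymp t_h$. Thus (13) applies to $s_I=(s_h)_{h\in I}$ for every $I\subseteq J$ of size $\kappa+1$. On a further subsequence, there are fixed forms $\lambda_I\in\mathcal F$ with $\lambda_I(\log s_I)=O(1)$. Put

$$W_0=\{a\in\mathbb R^J:\lambda_I(a_I)=0\text{ for all such }I\},$$

which is all of $\mathbb R^J$ if $|J|\le\kappa$. A subspace of dimension greater than $\kappa$ projects onto some $\kappa+1$ coordinates. Hence $\dim W_0\le\kappa$.

The vector $(\log s_h)_{h\in J}$ stays within bounded distance of $W_0$. For $e\in G_h$ and $h\in J$, we have

$$\log N_e=-2\log s_h+O(\log\ell_n).$$

Let $E=\bigcup_{h\in J}G_h$, and obtain $W\subseteq\mathbb R^E$ from $W_0$ by repeating coordinate $h$ for each $e\in G_h$. Then $(\log N_e)_{e\in E}$ is eventually within $\ell_n$ of $W$. The right side of (14) equals $\lim\ell_n^{-1}\sum_{e\in E}Q_e(N_e)$, which is at most $\kappa$ by Lemma 5. ∎

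### 4.3 A policy attaining the bound

We need the usual lower half of the law of the iterated logarithm, confined to a window of sample sizes.

**Lemma 6** *Let $S_N$ be a sum of centered i.i.d. vectors with identity covariance and a moment generating function finite near zero. Let $V$ be an open set meeting the open unit ball, and let $0<b<b'$. As $T\to\infty$,*

$$P\bigl(S_N/\sqrt{2N\log T}\in V\text{ for some }N\in[2^{bT},2^{b'T}]\bigr)\to1.$$

Proof: Take $z\in V$ with $|z|<1$. For every $\rho>0$, the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives

$$P\bigl(|S_N/\sqrt{2N\log\log N}-z|<\rho\bigr)\ge(\log N)^{-|z|^2-o(1)}.$$

Fix an integer $R\ge2$, and apply this to the independent increments $S_{R^i}-S_{R^{i-1}}$ with $R^i$ in the window. Their number is of order $T$, and each event has probability at least $T^{-|z|^2-o(1)}$. So one of the events occurs with probability tending to one.

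As in (5), with probability tending to one, $|S_{R^{i-1}}|^2\le C'R^{i-1}\log T$ for all these $i$, with $C'$ independent of $R$. Since $\log\log N\sim\log T$ in the window, the claim follows by taking $\rho$ small and $R$ large. ∎

Proof of Theorem 1, part 3: A *plan* consists of the following data:

- disjoint nonempty sets $G_1,\dots,G_r\subseteq\mathcal E$;
- rationals $b_1'>b_1>b_2'>\dots>b_r'>b_r>0$;
- partially defined maps $f_1,\dots,f_r$ on $\Omega$ whose graphs are $\mathbb K$-sets;
- open boxes $R_1,\dots,R_r$ with rational corners.

A *round* of $G_h$ uses each of its experiments once. Let $n_h$ be their common count, and put $t_h=\sqrt{2\log T/n_h}$. A *run* of the plan at the integer level $T$ has three steps.

1. Repeatedly use a least used experiment until all counts equal $T$.
2. For every $h$, perform rounds of $G_h$ until $n_h=\lceil2^{b_hT}\rceil$.
3. For $h=1,\dots,r$ in turn, continue the rounds of $G_h$ until $f_h(\hat p)/t_h\in R_h$ or $n_h=\lfloor2^{b_h'T}\rfloor$.

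There are countably many plans. Our policy runs them in a sequence in which each occurs infinitely often. The level $T_j$ of the $j$th run is deterministic. It exceeds the largest possible total length of the earlier runs, and it is large enough for the steps to be well defined. We also require that the run end at a time $\tau_j$ with $\log\log(2\tau_j)\le2\log T_j$, which holds for large $T_j$.

This policy is exploring. From the end of step 1 of run $j$ until time $2\tau_j$, we have $\min_eN_e\ge T_j$ and $\ell_n\le2\log T_j$. At any later time in step 1 of the next run, $\min_eN_e\ge\lfloor n/(2|\mathcal E|)\rfloor$.

Now fix $M_*$, $M$ and $p_*$. If $\kappa(M)=0$, equality in (8) follows from (6) and Lemma 1(b). Otherwise take a free chain of length $r=\kappa(M)$, with its partition and coordinates as in part 1. Define the norms $\nu_h$ with $c_e=1$, and fix $\varepsilon\in(0,1)$.

*Choice of a plan.* By (10) and Lemma 3, the family

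$$\{(\nu_h(w_h(p)))_{h\le r}:p\in M,\ |p-p_*|<\eta\}$$

is thick. Cover the unit sphere of each $\nu_h$ by finitely many balls of radius $\varepsilon$ centered on it. This writes the family as a finite union. So there are $\nu_h$-unit vectors $\xi_h$ such that it stays thick under the additional conditions

$$\nu_h\bigl(w_h(p)-\nu_h(w_h(p))\,\xi_h\bigr)\le\varepsilon\,\nu_h(w_h(p))\qquad(h\le r). \tag{15}$$

Take $\gamma$ and $O$ from Lemma 3(a) for this restricted family. Choose a plan with $f_h=w_h$ and $\prod_h[b_h,b_h']\subset O$. Let $R_h$ contain $(1-\varepsilon/2)\xi_h$ and lie within $\nu_h$-distance $\varepsilon$ of $\xi_h$.

*Infinitely many runs reach all the boxes.* During step 3 of the runs of this plan, (11) holds with $\ell=\log T$ and $n_{r+1}=T$. By (5), almost surely the $z_h$ are bounded uniformly over the windows for large $T$, and $z_{r+1}\to0$. Lemma 4 gives $w_h(\hat p)/t_h=\Lambda_hz_h+o(1)$, also uniformly.

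Let $R_h'$ be an open box containing $(1-\varepsilon/2)\xi_h$, with closure in $R_h$. The open set $\Lambda_h^{-1}R_h'$ meets the open unit ball of $\|\cdot\|$. Apply Lemma 6 to the rounds of $G_h$. With probability tending to one, every window contains a count at which $\Lambda_hz_h\in R_h'$. Events whose probabilities tend to one occur infinitely often almost surely. Hence, almost surely, infinitely many runs end with

$$\nu_h\bigl(w_h(\hat p)/t_h-\xi_h\bigr)\le\varepsilon\qquad(h\le r). \tag{16}$$

Here we have used Lemma 1(a): sampling a later group does not alter $w_h(\hat p)$.

*The scores at the end of these runs.* By (16) and Lemma 4,

$$H_n(M_*)/\ell\ge r(1-\varepsilon)^2-o(1). \tag{17}$$

Put $t=2^{-T/2}$. Then $t_h=t^{a_h}$, where $a$ is within $o(1)$ of $\prod_h[b_h,b_h']$ and so lies in $O$ for large $T$. There is therefore a point $p\in M$ satisfying (15), with $|p-p_*|<t^\gamma$ and $\nu_h(w_h(p))=t_h$ for $h\le r$.

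Lemma 2 gives $p'\in M$ with $u(p')=u(\hat p)$ such that each coordinate of $w(p')$ is $1+o(1)$ times that of $w(p)$. The vector $p'-\hat p$ has zero $u$-coordinates, and its other coordinates are $w(p')-w(\hat p)$. By (15) and (16),

$$\|y_h(p')-z_h\|\le C\varepsilon+o(1)\qquad(h\le r),$$

with $C$ independent of $\varepsilon$. For the remaining group, if there is one, $w_{r+1}(p')=O(t^\gamma)=o(t_{r+1})$ and $w_{r+1}(\hat p)=o(t_{r+1})$. Lemma 4 now gives

$$H_n(M)/\ell\le F(p')/\ell\le rC^2\varepsilon^2+o(1). \tag{18}$$

At these times $\ell_n=\ell+O(1)$. Subtracting (18) from (17) and letting $\varepsilon\downarrow0$ along a sequence shows that the upper limit in (8) is at least $r$. ∎

## 5 The constant for particular models

### 5.1 Completely observed networks

Let all nodes be discrete, and let each experiment fix some nodes, possibly none, and record the rest. An experiment *uses* the conditional probability of node $j$ given the parent configuration $s$ if it leaves $j$ free and is compatible with $s$. For a directed acyclic graph $\mathcal G$, let $k_A(\mathcal G)$ be the number of free conditional probabilities used by the experiments in $A$.

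**Proposition 1** *Let $M_*$ and $M\ni p_*$ be the models of $\mathcal G_*$ and $\mathcal G$, which need not share an ordering. Under Assumption 1, $\kappa(M)$ is the largest number of strict increases of*

$$\rho(A):=k_A(\mathcal G)-k_A(\mathcal G_*)$$

*along a chain of subsets of $\mathcal E$ starting from $\emptyset$.*

Proof: Let $\theta_A$ list the free conditional probabilities of $\mathcal G$ used by $A$. On $M$, the vectors $\theta_A$ and $p_A$ are rational, locally Lipschitz functions of each other, and $\theta_{\mathcal E}$ ranges over an open set. The same holds for $\mathcal G_*$. So the field generated by $p_{*A}$, or equally by $\theta_{*A}$, has transcendence degree $k_A(\mathcal G_*)$ over $\mathbb K$.

Given a chain, carry out the construction of Lemma 1 in the coordinates $\theta$, listing first $\theta_{A_1}$, then the rest of $\theta_{A_2}$, and so on. The block $w_h$ has $\rho(A_h)-\rho(A_{h-1})$ coordinates. The vector $w$ now ranges over a full neighborhood of zero, and $\delta_{A_h}\asymp|w_1|+\dots+|w_h|$. By Lemma 3, the chain is free exactly when each of its blocks is nonempty. ∎

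For the setting of Suzuki (2005), take one node with $\alpha$ values, and let the experiments be the configurations of its predecessors. A parent set $\pi$ partitions these configurations into a set $\mathcal S(\pi)$ of cells. For $\pi\supset\pi_*$, adding one experiment raises $\rho$ by either $0$ or $\alpha-1$. Hence

$$\kappa=|\mathcal S(\pi)|-|\mathcal S(\pi_*)|=\frac{k(M)-k(M_*)}{\alpha-1}.$$

Thus $c_*=2/(\alpha-1)$ whenever an extra parent is possible. For $\alpha=2$, formula (2) holds for every such $\pi$ under the policy of Theorem 1. In particular, the constant $2$ in Theorem 3 cannot be lowered.

Genericity is not needed in this setting. The models are affine, so the coordinates of Lemma 1 are affine and serve at every point of $M_*$, and the conclusion of Lemma 2 holds locally with $w'=w$. The result therefore holds for every positive table whose smallest parent set is $\pi_*$.

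### 5.2 A hidden common cause

Take $m\ge3$ Gaussian variables, and let each experiment record one pair of them. Let $M_*$ be the independence model. Let $M$ be the model $X_i=\mu_i+\lambda_iZ+\epsilon_i$, with a hidden standard Gaussian node $Z$ and independent errors. Then $k(M)-k(M_*)\le m$. The parametrization is singular at $\lambda=0$, and

$$\delta_A\asymp\max_{\{i,j\}\in A}|\lambda_i\lambda_j|.$$

Keep the means and variances at their true values, and put $\lambda_i=t^{b_i}$. For the $m$ pairs $\{2,3\},\{1,2\},\{1,3\},\dots,\{1,m\}$, the linear map $b\mapsto(b_i+b_j)$ is invertible. Choose a positive $b$ for which these sums are distinct, and add the pairs in decreasing order of their sums. By Lemma 3(b), the resulting chain is free. Under Assumption 1 we obtain $\kappa(M)=k(M)-k(M_*)=m$, so $c_*=2$.

If instead the pairs are recorded in fixed positive proportions, Lemma 5, with $W$ the diagonal, bounds the upper limit in (8) by one. Then $d_n=c\,\ell_n$ suffices for every $c>2/m$. Adaptivity therefore raises the threshold by a factor of at least $m$.

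### 5.3 Assumption 1 cannot be dropped

Take Bernoulli experiments $0,1,\dots,m$ with means $\frac12+\theta_e$. Let $M=\Omega$ and

$$M_*=\{\theta_0=\theta_1^2+\dots+\theta_m^2\},$$

and let the truth be the nongeneric point $\theta=0$. Both models are smooth, and their dimensions differ by one.

Consider a plan with $G_h=\{h-1\}$ and $f_h=\theta_{h-1}$ for $h\le m+1$, and with $b_1>2b_2'$. By Lemma 6, the boxes can be chosen so that, almost surely, infinitely many runs end with $\|z_h\|\ge1-\varepsilon$ for all $h$.

At these times, (3) and (4) show that a near-minimizer in $M_*$ has $\theta_0=O(t_1)$. The constraint then forces $\theta_e=O(t_1^{1/2})=o(t_2)$ for $e\ge1$. Hence $H_n(M_*)/\ell_n\ge m(1-\varepsilon)^2-o(1)$, while $H_n(M)=0$.

Under the policy of Theorem 1, the penalty $d_n=c\log\log n$ therefore selects $M$ infinitely often for every $c<2m$. Since $m$ is arbitrary, no constant works at all parameters of all semialgebraic families.
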